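# A Lower Bound for Sufficient Stochastic Maximum Principles of Every Order and an Application to Finance

Claude

*Autonomous unpublished manuscript*

## Abstract

The sufficient maximum principle of Framstad, Øksendal and Sulem bounds the payoff by a random affine function of the state. We determine how much is gained by using $k$ adjoint processes, that is, a random polynomial of degree $k$. We consider scalar nondegenerate jump diffusions with state-independent coefficients, finitely many control values and bounded jumps of finite intensity. If the value function is classical and has a transversal switch between two volatilities, the best bound of order $k\ge2$ exceeds the optimal value by at least $c_\varepsilon k^{-1-\varepsilon}$ and at most $C/k$. Thus no finite order verifies optimality. We prove that these assumptions hold for mean-variance portfolio selection with two allowed positive positions.

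**Key words and phrases:** Jump diffusions, sufficient maximum principle, higher order adjoint processes, duality gap, mean-variance portfolio selection.

**MSC (2020):** 93E20, 49K45, 60H10, 91G10.

## 0 Introduction

This paper asks how far the verification theorem of Framstad, Øksendal and Sulem [4, Theorem 1.1] can be improved by adding adjoint equations. That theorem uses Arrow's concavity condition, so it allows nonconvex control sets. However, when such a control acts on the noise, an optimal control need not maximize the Hamiltonian.

For *necessary* conditions the remedy is a second adjoint process; see Peng [13], and Tang and Li [16] for jumps. In the standard example [19, Chapter 3] the value function is quadratic, so a second order term repairs the *sufficient* condition too. We show that in general no finite number of adjoint processes does so, whatever equations they solve. For a class of scalar problems with a transversal switch of volatility, the verification argument of order $k$ leaves a gap of at least $c_\varepsilon k^{-1-\varepsilon}$ (Theorem 1.1). The exponent 1 is sharp (Theorem 2.1). Both results apply to the mean-variance problem of [4], with constant coefficients, zero interest and bounded jumps of finite intensity, when the investor has two positive positions to choose from (Theorem 3.2).

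Upper bounds from auxiliary functions go back to Krotov [7], and in stochastic control to Bismut [1], Fleming and Vermes [3] and Rogers [15]. Korda, Henrion and Jones [6] bound from above the error of polynomial auxiliary functions in deterministic control. Our polynomials are random and may follow the optimal trajectory, so lower bounds for approximating the value function do not apply to them (Remark 3.3). Wang and Zhang [17] show that the maximum principle can fail because no strong optimal control exists. The recent paper [20] gives a sufficient condition for jump diffusions in terms of a whole random field. We know of no earlier lower bound that covers adjoint systems of every order.

The proof uses the fact that nearby solutions of an equation with discontinuous volatility can separate. This instability is known; see Burdzy and Kaspi [2], and Mazzonetto and Salimova [11] for its effect on the Euler scheme. We use it to produce many well separated trajectories at a cost much smaller than their probability, and we compare them by a divided difference.

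## 1 The sufficient maximum principle of order $k$

On a filtered probability space satisfying the usual conditions, let $B$ be a real Brownian motion and $N$ a Poisson random measure. The Lévy measure $\lambda$ has finite mass $|\lambda|\ge0$, and $N(t)$ is the number of jumps up to time $t$. Let $U$ be a finite set and $\mathcal A$ the set of predictable $U$-valued processes. The state is the real process

$$dX(t)=b(u(t))\,dt+\sigma(u(t))\,dB(t)+\int\eta(u(t),z)\,N(dt,dz),\qquad X(0)=x_0, \tag{1}$$

where $\sigma>0$ and $\eta$ is bounded. We maximize

$$J(u)=\mathbb E\Big[\int_0^Tf(t,X(t),u(t))\,dt+g(X(T))\Big]. \tag{2}$$

The functions $f$ and $g$ are continuous, grow at most quadratically and have bounded second derivatives in $x$.

A *verification field* is an adapted process $\Phi_t$ with càdlàg paths in $C(\mathbf R)$, under locally uniform convergence, such that $\Phi_T\ge g$ and

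$$\Phi_t(X(t))+\int_{t'}^tf(r,X(r),u(r))\,dr,\quad t\in[t',T],\quad\text{is a supermartingale} \tag{3}$$

whenever $u\in\mathcal A$ and $X$ follows the dynamics (1) from a deterministic time $t'$ and a deterministic state. Then $J(u)\le\mathbb E\Phi_0(x_0)$ for all $u$. The field has *order* $k$ if each $\Phi_t$ is a polynomial of degree at most $k$. Put

$$\operatorname{gap}(\Phi)=\mathbb E\Phi_0(x_0)-\sup_{u\in\mathcal A}J(u),\qquad \Gamma_k=\inf\{\operatorname{gap}(\Phi):\Phi\text{ has order }k\}.$$

A field can prove a control optimal only if its gap is zero.

To see the connection with the maximum principle, expand a field of order $k$ around a candidate trajectory $\hat X$:

$$\Phi_t(y)=\sum_{j=0}^k\frac{p_j(t)}{j!}\,(y-\hat X(t))^j. \tag{4}$$

Suppose $(\hat u,\hat X)$ satisfies the conditions of [4, Theorem 1.1] with a square integrable adjoint triple. Take $k=1$, let $p_1$ be the adjoint process, and let $p_0$ be the conditional expectation of the remaining payoff of $\hat u$. With $H$ the Hamiltonian of [4], the drift in (3) is

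$$H(t,X,u)-H(t,\hat X,\hat u)-H_x(t,\hat X,\hat u)(X-\hat X).$$

The proof in [4] shows that this is nonpositive, and concavity of $g$ gives $\Phi_T\ge g$. So that theorem produces a field of order 1 with zero gap. Any extension that adds terms to (4), and concludes from a drift inequality valid for all states and controls, produces a field of order $k$. We impose no equations on the $p_j$.

For a function $V(t,x)$ write

$$h_u=\frac2{\sigma(u)^2}\Big(V_t+b(u)V_x+\int\{V(t,x+\eta(u,z))-V(t,x)\}\,\lambda(dz)+f(t,x,u)\Big). \tag{5}$$

For $\alpha\in(0,1)$, a function $h(t,x)$ is of class $C^{1+\alpha}$ if it is $\frac{1+\alpha}2$-Hölder in $t$, and $h_x$ is continuous and $\alpha$-Hölder in $x$. We make two assumptions.

**(A1)** There is a continuous $V$ on $[0,T]\times\mathbf R$, of class $C^{1,2}$ for $t<T$, with $|V|+|V_t|+|V_x|+|V_{xx}|\le C(1+x^2)$, which solves the Hamilton-Jacobi-Bellman equation

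$$V_{xx}+\max_{u\in U}h_u=0,\qquad V(T,\cdot)=g. \tag{6}$$

**(A2)** At some $(t_0,x_*)\in(0,T)\times\mathbf R$ the maximum in (6) is attained by exactly two values $u_+,u_-$, and $\sigma(u_+)\ne\sigma(u_-)$. Near this point $h_{u_+}$ and $h_{u_-}$ are of class $C^{1+\alpha}$ and $\partial_x(h_{u_+}-h_{u_-})>0$.

**Theorem 1.1.** *Assume (A1) and (A2), and let $x_0\in\mathbf R$.*

*(i) Every verification field with càdlàg paths in $C^3(\mathbf R)$ has a strictly positive gap.*

*(ii) For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\Gamma_k\ge c_\varepsilon k^{-1-\varepsilon}$ for all $k\ge1$.*

**Remark 1.2.** The function $V$ is itself a verification field with zero gap, and $V_{xx}$ is Lipschitz in $x$ near $(t_0,x_*)$. The proof of (i) uses smoothness of the field only near that point, so three derivatives is the exact threshold there.

We first record the local consequences of (A2). Put $\sigma_\pm=\sigma(u_\pm)$ and define the *loss rate*

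$$\ell(t,x,u)=\tfrac12\sigma(u)^2\big(\max_{v\in U}h_v-h_u\big)(t,x)\ge0.$$

Near $(t_0,x_*)$ the set $\{h_{u_+}=h_{u_-}\}$ is the graph of a $\frac{1+\alpha}2$-Hölder function $\gamma(t)$. Fix $t_0<t_1<t_2<t_3<T$ close together and a small $r_0>0$. For $t\in I=[t_0,t_3]$ and $|y|\le r_0$ we have

$$\ell(t,\gamma(t)+y,u_+)\le Cy^-,\qquad \ell(t,\gamma(t)+y,u_-)\le Cy^+. \tag{7}$$

Integrating $V_{xx}=-h_{u_-}-(h_{u_+}-h_{u_-})^+$ twice gives, uniformly on the same set,

$$V(t,\gamma(t)+y)=(\text{a cubic polynomial in }y)-\kappa(t)(y^+)^3+O(|y|^{3+\alpha}),\qquad\inf_I\kappa>0. \tag{8}$$

Let $P^\circ=P(\,\cdot\mid N(T)=0)$. Its density process is $e^{|\lambda|t}1_{\{N(t)=0\}}$. Under $P^\circ$ the process $B$ is still a Brownian motion and $X$ is continuous. For a verification field $\Phi$ put

$$R_t(y)=e^{-|\lambda|t}\big(\Phi_t(y)-V(t,y)\big).$$

The proof of Theorem 1.1 rests on four lemmas.

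**Lemma 1.3.** *We have $\sup J=V(0,x_0)$ and $R\ge0$. Let $\tau\le\tau'\le T$ be stopping times, and let $X$ follow (1) on $[\tau,\tau']$ from an $\mathcal F_\tau$-measurable state. Then*

$$\mathbb E^\circ[R_{\tau'}(X(\tau'))\mid\mathcal F_\tau]\le R_\tau(X(\tau))+\mathbb E^\circ\Big[\int_\tau^{\tau'}\ell(t,X(t),u(t))\,dt\Bigm|\mathcal F_\tau\Big]. \tag{9}$$

*Proof.* Start from a deterministic $(t',y)$. By Itô's formula, $V(t,X(t))+\int_{t'}^t(f+\ell)\,dr$ is a martingale. On each interval of a time grid, use a control value at which $\ell$ vanishes at the left endpoint. These controls are independent of $\mathcal F_{t'}$. Since $\ell$ is continuous for $t<T$ and grows at most quadratically, their expected total loss tends to zero with the mesh. This gives $\sup J=V(0,x_0)$ and, by (3), $\Phi_{t'}(y)\ge V(t',y)$ a.s. By path regularity, $R\ge0$ everywhere, a.s.

It also follows that $(\Phi_t-V(t,\cdot))(X(t))-\int_{t'}^t\ell\,dr$ is a $P$-supermartingale for every control. Stop it at $\tau'$ or at the first jump, whichever comes first, and discard the nonnegative value of $\Phi-V$ after the jump. This proves (9) for a deterministic initial time and state, and hence for countably valued ones.

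In general take countably valued $\tau_j\downarrow\tau$ and $\xi_j\to X(\tau)$, with $\xi_j$ measurable for $\mathcal F_\tau$, and replace $\tau'$ by $\tau'\vee\tau_j$. Let $F\in\mathcal F_\tau$ be a set on which $X(\tau)$ and $R_\tau(X(\tau))$ are bounded. Integrate the inequality over $F\cap\{R_{\tau_j}(\xi_j)\le R_\tau(X(\tau))+1\}$. Then use Fatou's lemma on the left and dominated convergence on the right. $\square$

The next two lemmas concern the model problem obtained by magnifying the switch. Its state is $dx=\sigma(u)\,dB$ with $u\in\{u_+,u_-\}$. Its loss rate is $x^-$ under $u_+$ and $x^+$ under $u_-$. The *free motion* uses $u_+$ when $x>0$ and $u_-$ otherwise, and it has no loss.

Nakao's theorem [12] gives pathwise uniqueness for a scalar diffusion coefficient that has bounded variation and is bounded away from zero. So the free motion is a strong solution, and two free motions that meet stay together. Put

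$$\bar\sigma=\max\sigma_\pm,\qquad \underline\sigma=\min\sigma_\pm,\qquad C_0=\bar\sigma/|\sigma_+-\sigma_-|,\qquad C_1=1+2\bar\sigma.$$

**Lemma 1.4 (Separation of two trajectories).** *There is $c_0\in(0,1)$, depending only on $\sigma_\pm$, with the following property. Let $x,x'$ be free motions with $x'(0)-x(0)=\epsilon>0$ and $|x(0)|,|x'(0)|\le C_0\epsilon\le1$. Let $\theta$ be the exit time of $B$ from $(-1,1)$. Then $|x|,|x'|\le C_1$ on $[0,\theta]$, and*

$$P\big(x'(\theta)-x(\theta)\ge c_0\big)\ge c_0\epsilon.$$

*Proof.* Since its last zero, or since time 0, a free motion has moved by $\sigma_\pm$ times the increment of $B$. This gives the bound $C_1$.

Let $D=x'-x\ge0$, $\iota=1_{\{x\le0<x'\}}$ and $S=\mathbb E\int_0^\theta\iota\,dt$. Then $dD=(\sigma_+-\sigma_-)\iota\,dB$, so

$$\mathbb ED(\theta)=\epsilon,\qquad\mathbb ED(\theta)^2=\epsilon^2+(\sigma_+-\sigma_-)^2S.$$

Apply Itô's formula to $DB^2$, to $x'^3-x^3$ and to $x'|x'|-x|x|$. We obtain

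$$\begin{aligned}
\epsilon=\mathbb E[D(\theta)B(\theta)^2]&\le\mathbb E\int_0^\theta D\,dt+2|\sigma_+-\sigma_-|S,\\
3\underline\sigma^2\,\mathbb E\int_0^\theta D\,dt&\le\mathbb E[x'^3-x^3](\theta)\le\tfrac32C_1\,\mathbb E\big[x'|x'|-x|x|\big](\theta),\\
\mathbb E\big[x'|x'|-x|x|\big](\theta)&\le2C_0\epsilon^2+(\sigma_+^2+\sigma_-^2)S.
\end{aligned}$$

Hence, for every $r>0$,

$$\epsilon\le C\,\mathbb ED(\theta)^2\le C\big(r\epsilon+4C_1^2P(D(\theta)\ge r)\big).$$

Take $r=1/(2C)$. $\square$

**Lemma 1.5 (Separation of many trajectories).** *For each $m\ge4$ there are $n\in\mathbf N$ and $\varrho>0$ with the following property. For every $\beta>0$ there exist, in the Brownian filtration, $n$ controls of the model problem with states $x^1,\dots,x^n$ started at $0$, a stopping time $\theta$, an event $A\in\mathcal F_\theta$ with $P(A)>0$, and a constant $L$, such that:*

*(a) $\theta\le L$, and $|x^i|\le L$ on $[0,\theta]$ for all $i$.*

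*(b) Each control has expected loss at most $\beta P(A)$ on $[0,\theta]$.*

*(c) On $A$, the points $x^i(\theta)$ include $y_0,\dots,y_m\in[-\frac12,\frac12]$, at distance at least $\varrho$ from each other and from $0$, with $y_0$ on one side of $0$ and $y_1,\dots,y_m$ on the other.*

*Proof.* Take $n=2^{2m-1}$ trajectories. We construct decreasing events $A_1,\dots,A_{2m}$ and increasing stopping times. On $A_j$, at the $j$th time, the trajectories will occupy exactly $j$ positions, one of which is $0$. Each position will carry at least $2^{2m-j}$ trajectories. The distances between positions will lie in $[\varrho_j,L_j]$, where $\varrho_j\le1$ and $L_j$ depend only on $j$ and $\sigma_\pm$. We begin at time 0 with $A_1=\Omega$ and $\varrho_1=L_1=1$. Trajectories move freely unless stated otherwise.

Given stage $j<2m$, put $a_j=\varrho_j/(4C_1)$ and let $\epsilon_j\le1/C_0$ be a parameter. Half of the trajectories at $0$ use $u_+$ and the other half use $u_-$, until the two groups are $\epsilon_ja_j$ apart. Both stay within $C_0\epsilon_ja_j$ of $0$, and the expected duration is at most $C\epsilon_j^2$. So the expected loss is at most $C\epsilon_j^3$.

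Now wait until $B$ has moved a further $\pm a_j$. By Lemma 1.4 and scaling, the two groups are then at least $c_0a_j$ apart with conditional probability at least $c_0\epsilon_j$. This defines $A_{j+1}\subset A_j$; off this event we stop. No trajectory has moved more than $C_1a_j=\varrho_j/4$ during the stage, so all other distances are at least $\varrho_j/2$.

On $A_{j+1}$, wait until one of the positions is $0$, which happens a.s. Until then, distances between positions on the same side are constant. For positions $y<0<y'$, the sum $|y|/\sigma_-+y'/\sigma_+$ is constant. So every distance changes by a factor between $\underline\sigma/\bar\sigma$ and $\bar\sigma/\underline\sigma$. This completes stage $j+1$.

At stage $2m$, at least $m$ positions lie on one side of $0$. Wait until $B$ has moved by $\pm a$, where $a=\varrho_{2m}/(4C_1)$. The trajectory started at $0$ then has mean zero, modulus at most $C_1a$ and second moment at least $\underline\sigma^2a^2$. With probability bounded below, it is therefore on the opposite side, at distance at least $ca$ from $0$. Let $A$ be this event.

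For each $j$ we have $P(A)\ge cP(A_j)\prod_{i=j}^{2m-1}\epsilon_i$. So the expected loss of each control is at most

$$C\sum_{j=1}^{2m-1}P(A_j)\epsilon_j^3\le CP(A)\sum_{j=1}^{2m-1}\frac{\epsilon_j^2}{\epsilon_{j+1}\cdots\epsilon_{2m-1}}.$$

Choosing $\epsilon_{2m-1},\epsilon_{2m-2},\dots,\epsilon_1$ in this order makes the last sum as small as we please. The bounds on the final positions do not depend on these choices, so a fixed Brownian rescaling gives (c).

Finally, stop when the time or some $|x^i|$ reaches $L$, and remove from $A$ the paths stopped early. For large $L$ this at most halves $P(A)$. $\square$

The last lemma shows that a field which is nearly polynomial at scale $s$ along the switching curve has a gap of order at least $s^2$. Define

$$E_s(t)=\inf_{\deg\Pi<m}\ \sup_{|y|\le1}\big|\Phi_t(\gamma(t)+sy)-\Pi(y)\big|,\qquad t\in I.$$

**Lemma 1.6.** *For each $m\ge4$ there are positive constants $\delta,p_*,c,s_0$ such that, for every verification field $\Phi$ and every $s\in(0,s_0]$,*

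$$P^\circ\Big(\sup_IE_s>\delta s^3\Big)\le p_*\quad\Longrightarrow\quad\operatorname{gap}(\Phi)\ge cs^2.$$

*Proof.* We work under $P^\circ$. Let $\zeta=\inf\{t\in I:E_s(t)>\delta s^3\}$, with $\inf\emptyset=\infty$. We shall lower the expected value of $R$ by order $s^3$ in each of about $1/s$ rounds.

*Step 1: one round.* Suppose the state is $\gamma(\tau)$ at a stopping time $\tau\in[t_0,t_2]$. Apply the $n$ controls of Lemma 1.5 to the Brownian motion $s^{-1}(B(\tau+s^2\,\cdot)-B(\tau))$, and put $\tau'=\tau+s^2\theta$. The resulting solutions of (1) satisfy

$$X^i(t)-\gamma(t)=s\,x^i\big((t-\tau)/s^2\big)+O(s^{1+\alpha}),\qquad\tau\le t\le\tau', \tag{10}$$

with a deterministic constant that depends on $L$. For small $s$ they stay where (7) and (8) hold. By (7), each has conditional expected loss at most $C\beta P(A)s^3+O(s^{3+\alpha})$, where $C$ does not depend on $\beta$.

On $A$, let $\tilde y_0,\dots,\tilde y_m$ be the values of $(X^i(\tau')-\gamma(\tau'))/s$ for the trajectories selected in (c). For small $s$ they lie in $[-1,1]$, have the same signs as the $y_i$, and are at least $\varrho/2$ from each other and from $0$. Consider the divided difference

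$$\mathcal D\phi=\sum_{i=0}^mw_i\phi(\tilde y_i),\qquad w_i=\prod_{j\ne i}(\tilde y_i-\tilde y_j)^{-1}.$$

It annihilates polynomials of degree less than $m$, and $2^{-m}\le|w_i|\le(2/\varrho)^m$. Since $(y^+)^3-(y^-)^3=y^3$ and $\tilde y_0$ is alone on its side,

$$|\mathcal D(y^+)^3|=|w_0||\tilde y_0|^3\ge2^{-m}(\varrho/2)^3.$$

Choose $\delta$ small in terms of $m$, $\varrho$ and $\inf\kappa$. By (8), for small $s$,

$$\big|\mathcal D\,R_{\tau'}(\gamma(\tau')+s\,\cdot)\big|\ge cs^3\qquad\text{on }A\cap\{\zeta>\tau'\}.$$

Because $\sum w_i=0$, two of the $n$ numbers $R_{\tau'}(X^i(\tau'))$ then differ by at least a constant times $s^3$. So their minimum is below their average by at least $c_1s^3$, where $c_1>0$ does not depend on $\beta$ or $L$. We now fix $\beta$ with $C\beta\le c_1/4$.

Let $\xi$ be one of the points $X^i(\tau')$ at which $R_{\tau'}$ is smallest. Averaging (9) over the $n$ controls gives, for small $s$,

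$$\mathbb E^\circ[R_{\tau'}(\xi)\mid\mathcal F_\tau]\le R_\tau(\gamma(\tau))-\tfrac12c_1P(A)s^3+c_1s^3P^\circ(\zeta\le\tau'\mid\mathcal F_\tau). \tag{11}$$

The choice of $\xi$ uses hindsight over $[\tau,\tau']$. This is harmless, because (9) allows any $\mathcal F_{\tau'}$-measurable starting point.

*Step 2: return to the curve.* From $(\tau',\xi)$ use the constant control $u_+$ if $\xi>\gamma(\tau')$, and $u_-$ otherwise. When the state meets $\gamma$, start a new round. The procedure ends if the distance to $\gamma$ reaches $r_0$ first, or once time $t_2$ has been reached and any round in progress is complete. By (7), a return has no loss.

To estimate a return we use a regularized distance. Extend $\gamma$ to $\mathbf R$ with the same Hölder bound. For a smooth, compactly supported probability density $\chi$ and $d>0$, put

$$\Xi(t,d)=d+\int\gamma(t-d^2r)\chi(r)\,dr.$$

The Hölder bound gives

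$$|\Xi-d-\gamma|\le Cd^{1+\alpha},\qquad|\Xi_d-1|\le Cd^\alpha,\qquad|\Xi_t|+|\Xi_{dd}|\le Cd^{\alpha-1}.$$

So $x=\Xi(t,d)$ defines a smooth function $d(t,x)$ just above the curve. It is comparable to $x-\gamma(t)$ and satisfies $\frac12\le d_x\le2$ and $|d_t|+|d_{xx}|\le Cd^{\alpha-1}$. If $r_0$ was chosen small enough, then on $0<x-\gamma(t)\le r_0$,

$$\big(\partial_t+b(u_+)\partial_x+\tfrac12\sigma_+^2\partial_x^2\big)\big(d-d^{1+\alpha/2}\big)\le Cd^{\alpha-1}-cd^{\alpha/2-1}\le-1.$$

The same construction works below the curve. By (10), $|\xi-\gamma(\tau')|\le Cs$. Optional stopping now shows that a return has conditional expected duration at most $Cs$, and reaches distance $r_0$ with conditional probability at most $Cs$. A round lasts at most $Ls^2$.

Let $\tau_j$ and $\tau_j'$ be the start and end of round $j$, with $\tau_j=\infty$ if it does not take place. By Markov's inequality and a union bound, there is $c_2>0$ such that, with $j_*=\lfloor c_2/s\rfloor$,

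$$P^\circ(\tau_{j_*}<\infty\mid\mathcal F_{\tau_1})\ge\tfrac12\qquad\text{on }\{\tau_1\le t_1\}. \tag{12}$$

*Step 3: the first round.* From $(0,x_0)$ use a control whose expected loss under $P^\circ$ is at most $s^3$. One exists by Lemma 1.3, since $P^\circ\le e^{|\lambda|T}P$. Let $\tau_1$ be the first time in $[t_0,t_1]$ at which the state meets $\gamma$.

We claim that $P^\circ(\tau_1\le t_1)\ge4p_*$ for a constant $p_*>0$ independent of the control. Fix a Lipschitz path $\psi$ from $x_0$ with $\psi(t_0)\le\gamma(t_0)-2$ and $\psi(t_1)\ge\gamma(t_1)+2$. A Girsanov transformation with uniformly bounded kernel makes $X-\psi$ a martingale with quadratic variation at most $T\max_U\sigma^2$. By time change, it stays in $(-1,1)$ with probability bounded below under the new measure. The Cauchy-Schwarz inequality transfers this bound to $P^\circ$. On that event $X$ crosses $\gamma$, which proves the claim.

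*Step 4: summation.* By hypothesis $P^\circ(\zeta<\infty)\le p_*$. With (12) and Step 3, this gives $P^\circ(\tau_j<\zeta)\ge p_*$ for all $j\le j_*$. Put

$$z_j=\mathbb E^\circ[R_{\tau_j}(\gamma(\tau_j));\ \tau_j<\zeta]\ge0.$$

By (9), $z_1\le\operatorname{gap}(\Phi)+s^3$. By (11), by (9) during the return, and because $R\ge0$,

$$z_{j+1}\le z_j-\tfrac12c_1P(A)p_*s^3+c_1s^3P^\circ(\tau_j<\zeta\le\tau_j'),\qquad j\le j_*.$$

The events in the last term are disjoint. Summing over $j$ gives

$$\operatorname{gap}(\Phi)\ge\tfrac12c_1P(A)p_*j_*s^3-(1+c_1)s^3,$$

which is at least $cs^2$ for small $s$. $\square$

**Proof of Theorem 1.1.** (i) Take $m=4$. A càdlàg path in $C^3(\mathbf R)$ has relatively compact range on $I$. So the functions $\Phi_t'''$, $t\in I$, are locally equicontinuous, and Taylor's formula gives $s^{-3}\sup_IE_s\to0$ a.s. as $s\to0$. Lemma 1.6 therefore applies for some $s>0$.

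(ii) Let $\Phi$ have order $k$. We may assume $\operatorname{gap}(\Phi)\le1$. We first show that (3) forces a bound on the size of $\Phi$. Put

$$\hat\sigma=\tfrac12|\sigma_+-\sigma_-|,\qquad Y(t)=x_0+\tfrac12(b(u_+)+b(u_-))t+\tfrac12(\sigma_++\sigma_-)B(t),$$

$$\bar R_t=\frac1{\sqrt{2\pi}}\int R_t\big(Y(t)+\hat\sigma\sqrt t\,z\big)e^{-z^2/2}\,dz.$$

Let $\tau\le T$ be a stopping time. On each interval of a dyadic partition of $[0,T]$, choose $u_+$ or $u_-$ by an independent fair coin, tossed on an auxiliary space. Each outcome is a deterministic control, so (9) gives $\mathbb E^\circ R_\tau(X(\tau))\le C$.

For almost every Brownian path, as the mesh tends to zero, the squared increments up to $\tau$ have sum tending to $\tau$ and maximum tending to $0$. By Lindeberg's theorem, the law of $X(\tau)$ with respect to the coins converges to the normal law with mean $Y(\tau)$ and variance $\hat\sigma^2\tau$. Since $R_\tau$ is continuous and nonnegative, Fatou's lemma gives $\mathbb E^\circ\bar R_\tau\le C$. The process $\bar R$ is càdlàg, so $P^\circ(\sup\bar R>M)\le C/M$.

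Fix $m\ge4$. There is thus a constant $M$, independent of $k$ and $\Phi$, such that with $P^\circ$-probability at least $1-p_*$,

$$|Y(t)|\le M,\qquad\int\big|\Phi_t\big(Y(t)+\hat\sigma\sqrt t\,z\big)\big|e^{-z^2/2}\,dz\le M\qquad\text{for all }t\in I. \tag{13}$$

Let $\psi_j$ be the orthonormal Hermite functions. They satisfy $|\psi_j|\le1$ (see [5]) and

$$\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1}.$$

If $\deg\Pi\le k$, then $\Pi e^{-z^2/2}$ is a combination of $\psi_0,\dots,\psi_k$ with coefficients bounded by $\int|\Pi|e^{-z^2/2}dz$. Its $i$th derivative is therefore bounded by $C_ik^{1+i/2}$ times that integral. By Leibniz's rule and $t_0>0$, (13) implies

$$|\Phi_t^{(m)}(y)|\le Ck^{1+m/2}\qquad\text{for }t\in I,\ |y-\gamma(t)|\le1.$$

Hence $\sup_IE_s\le Ck^{1+m/2}s^m$ on this event. The hypothesis of Lemma 1.6 holds for $s=c'k^{-(m+2)/(2m-6)}$, with $c'>0$ small and independent of $k$. We conclude that

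$$\Gamma_k\ge c\,k^{-(m+2)/(m-3)}.$$

Since $m$ is arbitrary, this proves (ii). $\square$

## 2 Relation to dynamic programming

We now show that a field built from the value function attains the exponent of Theorem 1.1. Only (A1) is needed. We smooth $V$ by convolution, as in Krylov [10], take a Taylor polynomial, and dominate the remainder by a random polynomial supermartingale. Write

$$\mathcal L^u=\partial_t+b(u)\partial_y+\tfrac12\sigma(u)^2\partial_y^2.$$

Let $K$ be an even probability density of Schwartz class whose Fourier transform is supported in $[-1,1]$. For $0<s\le1$ put

$$\varphi(t,y)=\int V(t,y-sz)K(z)\,dz+Cs^2(1+T-t).$$

Convolution commutes with the generator of (1), and it changes $f$ and $g$ by $O(s^2)$. So, for $C$ large, (6) gives

$$\mathcal L^u\varphi+\int\{\varphi(t,y+\eta(u,z))-\varphi(t,y)\}\,\lambda(dz)+f\le0,\qquad\varphi(T,\cdot)\ge g. \tag{14}$$

The bound on $V_{xx}$ gives $\varphi(0,x_0)\le V(0,x_0)+Cs^2$. Fourier inversion gives $|K^{(j)}(z)|\le C(1+j)^4(1+z^2)^{-2}$, and hence

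$$|\partial_y^j\varphi|+|\partial_y^j\varphi_t|\le C(2/s)^j(1+y^2)\qquad\text{for all }j\ge0.$$

Let $n\ge3$. Let $\Pi(t,\cdot)$ be the Taylor polynomial of $\varphi(t,\cdot)$ at $0$ of degree $2n-3$, and put $\Delta=\Pi-\varphi$. By Taylor's and Stirling's formulas,

$$2|\Delta|+|\mathcal L^u\Delta|\le a_n(1+y^2)^n,\qquad a_n=\big(C_2/(sn)\big)^{2n}. \tag{15}$$

Put $C_3=\max_U(b^2+2\sigma^2)$ and $Z=y^2+n+C_3n(T-t)$. Using $2nby\le y^2+n^2b^2$, we find

$$\mathcal L^uZ^n\le Z^{n-1}\big(-C_3n^2+2nby+2\sigma^2n^2\big)\le Z^n,\qquad|\partial_y\log Z^n|\le\sqrt n. \tag{16}$$

With $\nu=\lceil\sqrt n\,\rceil$ and $q=3\exp(\sqrt n\sup|\eta|)$, define

$$\Psi_t(y)=a_n\,q^{\nu-N(t)}e^{2(T-t)}Z^n.$$

While $N(t)\le\nu$, (15) and (16) give $\frac12\Psi\le\Delta+\Psi\le\frac32\Psi$, and $\mathcal L^u(\Delta+\Psi)\le0$ between jumps. At each of the first $\nu$ jumps,

$$(\Delta+\Psi_t)(y+\eta)\le\tfrac32\Psi_t(y+\eta)\le\tfrac12\Psi_{t-}(y)\le(\Delta+\Psi_{t-})(y).$$

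So $\Delta+\Psi$, evaluated along any controlled trajectory, is a nonnegative supermartingale up to the $\nu$th jump. Integrability holds here and below because $X$ has moments of all orders.

After that jump we use a crude bound. Let $Q(t,y)=C_4e^{C_4(T-t)}(1+y^2)$, where $C_4$ is independent of $s$ and so large that $Q\ge|\varphi|$ and

$$\mathcal L^uQ+\int\{2Q(t,y+\eta(u,z))-Q(t,y)\}\,\lambda(dz)+|f|\le0.$$

Then $Q$ is a verification field of order 2, and $2^{N(t)}Q(t,X(t))$ is a supermartingale. Define

$$\Phi_t=\begin{cases}\Pi+\Psi_t+2^{1+N(t)-\nu}Q,&N(t)<\nu,\\ Q,&N(t)\ge\nu.\end{cases} \tag{17}$$

Since $\Pi+\Psi=\varphi+(\Delta+\Psi)$, the first expression satisfies (3) up to and including the $\nu$th jump. Just after that jump it is at least $\varphi+2Q\ge Q$, so the change to $Q$ preserves (3). Also $\Phi_T\ge g$. Thus $\Phi$ is a verification field of order $2n$.

Since $q^\nu\le C^n$, we have $\Psi_0(x_0)\le(C_5/(s^2n))^n$. For large $n$ choose $s^2=2C_5/n$. Then

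$$\operatorname{gap}(\Phi)\le Cs^2+2^{-n}+C2^{-\nu}\le C/n.$$

Take $n=\lfloor k/2\rfloor$ for large $k$, and use the field $Q$ for the remaining $k\ge2$. This establishes the following result.

**Theorem 2.1.** *Under (A1) there is a constant $C$ such that $\Gamma_k\le C/k$ for all $k\ge2$. If (A2) also holds, then*

$$\lim_{k\to\infty}\frac{\log\Gamma_k}{\log k}=-1.$$

We do not know whether the factor $k^{-\varepsilon}$ in Theorem 1.1 can be removed.

## 3 Applications to finance

Consider the market of [4, Section 3] with zero interest and constant coefficients. If $v(t)$ is the amount held in the risky asset, wealth satisfies

$$dX(t)=v(t)\Big(\mu\,dt+\sigma\,dB(t)+\int\eta(z)\,\tilde N(dt,dz)\Big). \tag{18}$$

Here $\mu,\sigma>0$, the function $\eta$ is bounded, $\lambda$ is finite (possibly zero), and $\tilde N$ is the compensated measure. Put $\Lambda=\sigma^2+\int\eta^2d\lambda$.

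**Example 3.1 (Mean-variance selection with two positions).** We maximize $\mathbb E[-\frac12(X(T)-a)^2]$ over controls with values in $U=\{v_1,v_2\}$, where $0<v_1<v_2$. By translation we take $a=0$. This is problem (1)–(2) with

$$b(v)=v\Big(\mu-\int\eta\,d\lambda\Big),\quad\sigma(v)=\sigma v,\quad\eta(v,z)=v\eta(z),\quad f=0,\quad g(x)=-\tfrac12x^2.$$

The Hamiltonian of [4] does not depend on $x$, so Arrow's condition holds for all values of the adjoint processes. We verify (A1) and (A2) using two standard interior estimates.

**(P1)** Let $w$ be a continuous viscosity solution of $w_\tau=\max_i\{a_iw_{yy}+b_iw_y+\psi_i\}$, with finitely many constants $a_i>0$ and $b_i$, and with locally Lipschitz $\psi_i(\tau,y)$. Then $w$ is of class $C^{1,2}$. See [9, 18].

**(P2)** In one space dimension, let $w\in C^{1,2}$ satisfy $|w_\tau-aw_{yy}-bw_y|\le M$ on a rectangle, where $a>0$ and $a,1/a,b$ are bounded measurable functions. Then, on each interior rectangle, the parabolic $C^{1+\alpha}$ norm of $w$ is at most $C(\sup|w|+M)$. The constants $\alpha>0$ and $C$ depend only on the rectangles and the bounds on the coefficients. See [8].

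*Verification of (A1).* Put $\bar x=-\Lambda(v_1+v_2)/(2\mu)$ and $\bar c=\frac12\Lambda v_1v_2$. For both $v\in U$, the generator of (18) applied to $g$ equals

$$-\mu vx-\tfrac12\Lambda v^2=\bar c-\mu v(x-\bar x).$$

Let $X^v$ be the solution of (18) started at $0$. Using controls adapted to $B$ and $N$, define

$$W(\tau,y)=\sup_v\mathbb E\int_0^\tau-\mu v(r)\big(y+X^v(r)\big)\,dr,\qquad V(t,x)=g(x)+\bar c\,(T-t)+W(T-t,x-\bar x).$$

Let $\pi(y)=\max_{v\in U}(-\mu vy)$. Since $\mathbb E|X^v(r)|\le C\sqrt r$, for $0\le\tau<\tau'\le T$ we have

$$|W(\tau,y)-W(\tau,y')|\le C\tau|y-y'|,\qquad\Big|\frac{W(\tau',y)-W(\tau,y)}{\tau'-\tau}-\pi(y)\Big|\le C\sqrt{\tau'}. \tag{19}$$

By dynamic programming (see [14]), $W$ is a viscosity solution of

$$W_\tau=\max_{v\in U}\big\{\tfrac12\sigma^2v^2W_{yy}+b(v)W_y+I_v-\mu vy\big\}, \tag{20}$$

where $I_v(\tau,y)=\int\{W(\tau,y+v\eta(z))-W(\tau,y)\}\,\lambda(dz)$. By (19), $I_v$ is locally Lipschitz. Treating it as a given source term, (P1) shows that $W\in C^{1,2}$ for $\tau>0$; the endpoint $\tau=T$ is covered by lengthening the horizon. The growth bounds in (A1) follow from (19) and (20), and (20) is equivalent to (6). So (A1) holds.

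*Regularity of $h_v$.* The difference of two maxima over $U$ is a convex combination of the differences of their terms. So the difference quotients of $W$, in $\tau$ and in $y$, satisfy the hypothesis of (P2) with locally uniform bounds. Hence $W_\tau$ and $W_y$ are locally of class $C^{1+\alpha}$. The same then holds for $I_v$, and for

$$h_v=1+\frac2{\sigma^2v^2}\big(-W_\tau+b(v)W_y+I_v-\mu vy\big). \tag{21}$$

*Transversality.* We magnify near the terminal time. Put $W^s(\tau,y)=s^{-3}W(s^2\tau,sy)$. This function satisfies (19) with the same constants. It solves (20) with $b(v)$ replaced by $sb(v)$ and $I_v$ replaced by $I_v^s(\tau,y)=s^{-1}I_v(s^2\tau,sy)$.

By (19), $I_v^s$ and its Lipschitz constant are $O(s)$ on compact sets. So the bounds from (P2) on $W^s_\tau$ and $W^s_y$ are uniform in $s$. Along a sequence $s\to0$, the functions $W^s$, $W^s_\tau$, $W^s_y$ and their $y$-derivatives converge locally uniformly for $\tau>0$. The limit satisfies

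$$W^0_\tau=\max_{v\in U}\big\{\tfrac12\sigma^2v^2W^0_{yy}-\mu vy\big\},\qquad|W^0(\tau,y)|\le C\tau(|y|+\sqrt\tau). \tag{22}$$

The difference of two solutions of (22) solves a linear uniformly parabolic equation with zero initial value and linear growth. It vanishes by the parabolic maximum principle. Since (22) is invariant under the scaling above, $W^0(\tau,y)=\tau^{3/2}\omega(y/\sqrt\tau)$ for some function $\omega$.

Put $\bar\mu=\mu v_1v_2/(v_1+v_2)$ and

$$F(y)=W^0_\tau(1,y)+\bar\mu y=\tfrac12\big(3\omega(y)-y\omega'(y)\big)+\bar\mu y.$$

By (21), along our sequence,

$$s^{-1}(h_{v_2}-h_{v_1})(T-s^2,\bar x+sy)\longrightarrow\frac2{\sigma^2}\Big(\frac1{v_1^2}-\frac1{v_2^2}\Big)F(y), \tag{23}$$

locally uniformly together with the first $y$-derivatives. By (19), $F(y)-\pi(y)-\bar\mu y$ is bounded. Since $\bar\mu<\mu v_1$, it follows that $F(y)\to\mp\infty$ as $y\to\pm\infty$. So $F$ has a zero.

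For both $v\in U$ we have $\mu v-\bar\mu=\mu v^2/(v_1+v_2)$. Therefore (22) at $\tau=1$ reads

$$\omega''=\frac{2\mu y}{\sigma^2(v_1+v_2)}+G,\qquad G=\min_{v\in U}\frac{2F}{\sigma^2v^2}.$$

It follows that $F'$ is locally Lipschitz and, almost everywhere,

$$F''=\tfrac12(\omega''-y\omega''')=\tfrac12(G-yG'),\qquad\text{so}\qquad|F''|\le C\big(|F|+|y||F'|\big).$$

By Gronwall's lemma, a common zero of $F$ and $F'$ would force $F\equiv0$. So the zero of $F$ is simple. By (23), $h_{v_2}-h_{v_1}$ has a simple zero in $x$ at time $t_0=T-s^2\in(0,T)$ for some small $s$. After labelling $v_1,v_2$ suitably, this is (A2).

Theorems 1.1 and 2.1 now give the following.

**Theorem 3.2.** *In the market (18), let $\mu,\sigma>0$, let $\eta$ be bounded and let $\lambda$ be finite. Consider the mean-variance problem with $U=\{v_1,v_2\}$, $0<v_1<v_2$. For every horizon, target and initial wealth, and every $\varepsilon>0$, there are constants $c_\varepsilon,C>0$ such that*

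$$c_\varepsilon k^{-1-\varepsilon}\le\Gamma_k\le C/k\qquad\text{for all }k\ge2.$$

*In particular, no portfolio satisfies the conditions of [4, Theorem 1.1] with a square integrable adjoint triple, and no verification field of finite order proves any portfolio optimal.*

**Remark 3.3.** If all positions in $[v_1,v_2]$ are allowed, order 1 is enough. In that case $J$ is concave and continuous on a closed, bounded, convex subset of $L^2$, so an optimal $\hat v$ exists. Put

$$p_0(t)=\mathbb E[g(\hat X(T))\mid\mathcal F_t],\qquad p_1(t)=\mathbb E[g'(\hat X(T))\mid\mathcal F_t].$$

Apply the first order optimality condition to controls that differ from $\hat v$ only on $A\times(t,t']$, with $A\in\mathcal F_t$. This shows that (4) satisfies (3), so $\Gamma_1=0$.

The same argument applies to $dX=u\,dt+dB$ with $u\in[-1,1]$ and the same $g$. There, rapid switching shows that $U=\{-1,1\}$ has the same value, so $\Gamma_1=0$ for this two-point set as well. The gap in Theorem 3.2 is therefore not a consequence of the discrete control set alone. It depends on the two controls having different volatilities, which is what Lemma 1.4 uses.
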